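\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\def\Z{\mathbb{Z}}
\def\R{\mathbb{R}}
\def\N{\mathbb{N}}
\def\E{\mathbb{E}}
\def\K{\mathbf{K}}
\def\x{\mathbf{x}}
\def\y{\mathbf{y}}
\def\z{\mathbf{z}}
\def\bc{\mathbf{c}}
\def\a{{\boldsymbol{\alpha}}}
\def\b{{\boldsymbol{\beta}}}
\def\g{{\boldsymbol{\gamma}}}
\def\A{\mathcal{A}}
\def\C{\mathcal{C}}
\def\Q{\mathcal{Q}}
\def\I{\mathcal{I}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\ts}[1]{\|#1\|_{\mathrm{ts}}}
\newcommand{\br}[1]{\langle #1\rangle}

\begin{document}

\title[Dimension-free convergence of CS-TSSOS]{CS-TSSOS converges at a rate independent of the clique sizes}
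\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The CS-TSSOS hierarchy was designed for sparse polynomial optimization problems whose variable cliques are large. We prove that term sparsity removes the clique size from the relaxation order. If the feasible set is given by a ball of radius at most one on each clique, the overlaps are bounded, and each variable occurs in boundedly many terms with bounded coefficients, then the error at order $d$ is $O(d^{-1/2})$ per clique, however large the cliques are. Once the square-free monomials on the overlaps are put in the initial support, this holds at sparse order $2$ for the maximal chordal extension, and at sparse order $d$ for every chordal extension. The proof extracts a near-optimal point from partially specified moment matrices, and it extends to general constraints. It also gives a degree bound for Putinar's Positivstellensatz in which the number of variables does not appear.
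\end{abstract}

\maketitle

\section{Introduction}
We study the polynomial optimization problem (POP)
\begin{equation}\label{pop}
(\mathrm{Q}):\quad \rho^*=\inf\{f(\x):\x\in\K\},\qquad
\K=\{\x\in\R^n: g_1(\x)\ge0,\dots,g_m(\x)\ge0\},
\end{equation}
where $n$ is large and the degrees are small. The moment-SOS hierarchy \cite{Las01} bounds $\rho^*$ from below by semidefinite programs (SDPs) indexed by a relaxation order $d$. Correlative sparsity \cite{WKKM,Las06} splits these SDPs along cliques of variables $I_1,\dots,I_p$. For problems in which the cliques remain large, Wang, Magron, Lasserre and Mai \cite{CS} introduced the CS-TSSOS hierarchy, which also exploits term sparsity. Its bounds $\rho_d^{(k)}$ depend on a sparse order $k$ and on a choice of chordal extensions.

The method is accurate at very low orders in practice. Its theory, however, lets $k$ grow until the correlatively sparse relaxation is recovered, and then lets $d$ grow. The general error bounds for that relaxation require $d$ to increase with the clique sizes, so they give no information at a fixed order when the cliques are large. We ask whether \emph{term sparsity makes fixed orders $(d,k)$ accurate on arbitrarily large cliques}.

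We show that it does when the cliques are confined to balls of bounded radius, as in the constrained benchmarks of \cite[\S5.2]{CS}. Here is the simplest case. Let $\K$ be the unit ball, so that there is a single clique, and let each variable occur in at most $\Delta\ge1$ terms of $f$ of degree three or more. The terms of lower degree are arbitrary. Then
\begin{equation}\label{simple}
\rho^*-\rho_d^{(k)}\le \frac{C\Delta}{\sqrt d}\,\Big(\max_{\K}f-\min_{\K}f\Big),
\end{equation}
where $C$ depends only on $\deg f$. One can take $k=2$ for the maximal chordal extension, and $k=d$ for any other. The hierarchy is therefore a polynomial-size approximation scheme for this class.

\medskip
\paragraph{\textbf{Related work on convergence rates}}
Fang and Fawzi \cite{FF} proved the rate $O(n^2/d^2)$ on the sphere, and Slot \cite{Slot} proved $O(1/d^2)$ on the ball with a constant depending on $n$. Degree bounds for general constraints are given in \cite{BM,BMP}, and optimal exponents for fixed data are studied in \cite{Opt}. For correlative sparsity, Korda, Magron and R\'ios-Zertuche \cite{KMR} obtained rates governed by the largest clique. Many of these bounds decay faster in $d$ than ours, but they are not uniform in the dimension.

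\medskip
\paragraph{\textbf{Related work on high-dimensional problems}}
A dimension-free approximation scheme is known on the simplex \cite{dKLP}, which corresponds to polynomials in $x_1^2,\dots,x_n^2$ on the sphere. Orders logarithmic in $n$ suffice for forms with nonnegative coefficients \cite{BKS} and for forms arising from local quantum measurements \cite{BH}. For forms with $t$ terms and arbitrary signs, \cite{BGGLT} gives the approximation ratio $O(\sqrt{t/d})$, which is unbounded when $t$ is proportional to $n$.

\medskip
\paragraph{\textbf{Related work on term sparsity}}
With maximal chordal extensions, TSSOS \cite{TSSOS} and CS-TSSOS \cite{CS} eventually reach the bound obtained without term sparsity. Smaller extensions need not reach it \cite{Chordal,Sym}. Another way to treat large cliques is to break them up with additional variables \cite{Restore}. The usual procedures for extracting minimizers need fully specified moment matrices \cite{HL,Las06}. Extracting approximate solutions from partial ones is the first open problem listed in \cite[\S6]{CS}.

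\medskip
\paragraph{\textbf{Contribution}}
We obtain the following results.

\smallskip
$\bullet$ We give a randomized procedure that turns partial moment matrices into a point (Theorem~\ref{main}). Its error depends on the term sparsity and on the overlaps between cliques, but not on their sizes. No rank condition is needed.

\smallskip
$\bullet$ We deduce the convergence rate of CS-TSSOS (Theorem~\ref{rate}) and a sparse representation theorem whose multipliers only use parities from the initial support (Theorem~\ref{rep}).

\smallskip
$\bullet$ For the correlatively sparse hierarchy we also allow constraints with many terms (Theorem~\ref{many}). This yields an effective Putinar theorem free of $n$ (Corollary~\ref{putinar}).

\smallskip
$\bullet$ We show that the order must grow linearly with the overlaps, and that no dimension-free rate is faster than $1/d$. For the dense hierarchy on a ball and objectives without cubic terms, the optimal exponent is exactly $1$ (Section~\ref{sec:sharp}).

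\smallskip
The procedure first estimates the few large coordinates of a solution. Around this estimate, a term-sparse polynomial is almost quadratic, and a quadratic problem on a ball can be rounded exactly. The difficulty is that most moments are missing. We fill them in arbitrarily and use an estimator that commutes with sign changes of the variables. The filled-in entries then cancel from every average that we need.

Several ingredients are borrowed. Viewing a moment matrix as a symmetric quantum state comes from \cite{DW,BH}; see also \cite{LJ}. Rounding by conditioning comes from \cite{BRS,BKS}. Our sparsity pattern is a continuous analogue of the Kikuchi graph of \cite{WEM}.

Section~\ref{sec:pre} contains background. Section~\ref{sec:par} isolates the part of CS-TSSOS that we use and states the main theorem, which is proved in Section~\ref{sec:ext}. Section~\ref{sec:conv} derives the convergence results, and Section~\ref{sec:end} discusses their limits.

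\section{Notation and Preliminaries}\label{sec:pre}

\subsection{Notation and a measure of term sparsity}
Fix $r\ge3$ that bounds the degrees of $f$ and of all $g_j$. The letter $C$ denotes constants that depend only on $r$ and may change from line to line. We write $\|\cdot\|$ for the Euclidean norm and the operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $u_-=\max(-u,0)$. The \emph{parity} of $\a\in\N^n$ is its class $(\a)_2\in\Z_2^n$, and $\a$ is \emph{even} if $(\a)_2=0$. The set of exponents of degree at most $d$ supported in $I\subseteq[n]$ is $\N^I_d$. For a quadratic polynomial $g$, let $\Q_d(g)$ be the set of all $\sigma_0+\sigma_1g$, where $\sigma_0,\sigma_1$ are sums of squares (SOS) of degrees at most $2d$ and $2d-2$. Note that $\Q_d(g)\Q_e(g)\subseteq\Q_{d+e}(g)$.

For $h=h_0+v^T\x+\x^TH\x+\sum_{|\a|\ge3}h_\a\x^\a$ with $H$ symmetric, define
\begin{equation*}
\ts{h}:=|h_0|+\|v\|+\|H\|+\max_{i}\sum_{|\a|\ge3}\alpha_i|h_\a| .
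\end{equation*}
The last summand is bounded independently of $n$ if the coefficients are bounded and each variable occurs in boundedly many terms. Under the same hypothesis so is $\|H\|$. The linear part is always measured in the Euclidean norm, and ``bounded coefficients'' is meant in this sense for it. We write $\|h\|_1$ for the sum of the absolute values of the coefficients, so that $\ts h\le r\|h\|_1$ when $\deg h\le r$.

Let $T_\bc h$ be the second-order Taylor polynomial of $h$ at $\bc$. Write $T_\bc h=(1,\x)^TQ_\bc(h)(1,\x)$ with $Q_\bc(h)$ symmetric. For $\x^\a=x_{i_1}\cdots x_{i_q}$ and $\xi=\x-\bc$, expand $\prod_e(c_{i_e}+\xi_{i_e})$ and group the terms by their first three factors $\xi$. This gives
\begin{equation}\label{taylor}
\x^\a-T_\bc\x^\a=\sum_{e_1<e_2<e_3}\xi_{i_{e_1}}\xi_{i_{e_2}}\xi_{i_{e_3}}
\prod_{\substack{e<e_3\\ e\ne e_1,e_2}}c_{i_e}\prod_{e>e_3}x_{i_e}.
\end{equation}

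\begin{lemma}\label{norm}
Let $\deg h\le r$ and $\mathcal D=\{\x\in[-1,1]^n:\|\x\|^2\le2\}$.
\begin{enumerate}
\item[(i)] On $\mathcal D$, the quantities $|h|$, $\|\nabla h\|$ and $\|\nabla^2h\|$ are at most $C\ts h$. Hence $\|Q_\bc(h)\|\le C\ts h$ for $\bc\in\mathcal D$.
\item[(ii)] For $\z,\bc\in\mathcal D$, we have $|h(\z)-T_\bc h(\z)|\le C\ts h\sum_i|z_i-c_i|^3$.
\item[(iii)] If $g=R^2-\|\x\|^2$ with $0<R\le1$, then $\ts h\pm h\in\Q_r(g)$.
\end{enumerate}
\end{lemma}
\begin{proof}
On $[-1,1]^n$, the Hessian of the part of degree at least three has absolute row sums at most $r\ts h$. Integrating from the origin gives (i). Part (ii) follows from \eqref{taylor} and the AM--GM inequality.

For (iii), first note that $1-\|\x\|^2$ and $1-x_i^2$ lie in $\Q_1(g)$. Hence so do $\|v\|\pm v^T\x$ and $\|H\|\pm\x^TH\x$, and by telescoping $1-\x^{2\g}\in\Q_{|\g|}(g)$. For each remaining monomial $x_ix_j\x^\g$ use
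\[
x_i^2+x_j^2\pm2x_ix_j\x^\g=(x_i\pm x_j\x^\g)^2+x_j^2(1-\x^{2\g}).
\]
After summing with weights $|h_\a|/2$, the coefficient of each $x_i^2$ is at most the last summand of $\ts h$.
\end{proof}

\subsection{Correlative sparsity}
Let $I_1,\dots,I_p$ cover $[n]$ and have the running intersection property: for $l\ge2$, the set $S_l=I_l\cap(I_1\cup\dots\cup I_{l-1})$ is contained in $I_{l^-}$ for some $l^-<l$. The maximal cliques of a chordal graph can be ordered in this way. Every term of $f$ involves the variables of one clique. Assigning the terms to cliques gives $f=f(0)+\sum_lf_l$ with $f_l\in\R[\x(I_l)]$. Likewise $[m]$ is partitioned into sets $J_l$, with $0\neq g_j\in\R[\x(I_l)]$ for $j\in J_l$.

As in \cite[\S4.1]{CS}, every clique carries a ball constraint. After scaling, we assume throughout that $\K\neq\emptyset$ and
\begin{equation*}
g_l=R_l^2-\|\x(I_l)\|^2,\qquad 0<R_l\le1,\qquad l\in J_l\qquad(l=1,\dots,p).
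\end{equation*}
Let $\mathbf B\supseteq\K$ be the set defined by these $p$ constraints. The \emph{overlap} of clique $l$ is
\[
s_l:=\sum_{l'\ne l}|I_l\cap I_{l'}| .
\]

Put $g_0=1$ and $d_j=\lceil\deg(g_j)/2\rceil$, and let $L_\y$ be the linear functional $\x^\a\mapsto y_\a$. For $j\in\{0\}\cup J_l$, let $M_{l,j}(\y)$ be the matrix with entries $L_\y(g_j\x^{\b+\g})$, $\b,\g\in\N^{I_l}_{d-d_j}$. The relaxation $(\mathrm Q_d^{\mathrm{cs}})$ minimizes $L_\y(f)$ subject to $y_{\mathbf 0}=1$ and to all $M_{l,j}(\y)$ being positive semidefinite (PSD). Its value is $\rho_d$.

\subsection{The CS-TSSOS hierarchy}
The \emph{initial support} is a finite set $\A$ that contains the supports of $f,g_1,\dots,g_m$. Let $\A_l$ consist of its elements supported in $I_l$. Following \cite[\S3.1]{CS}, define graphs $G^{(k)}_{l,j}$ on the row indices of $M_{l,j}$. The graph $G_{l,0}^{(0)}$ joins $\b\ne\g$ if $\b+\g$ is even or lies in $\A_l$. For $j\neq0$ the graph $G^{(0)}_{l,j}$ has no edges. Set
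\[
\C^{(k)}=\bigcup_{l,j}\big\{\a+\b+\g:\ \a\in\supp(g_j),\ \{\b,\g\}\text{ an edge of }G^{(k)}_{l,j}\big\}.
\]
Then $G^{(k+1)}_{l,j}$ is a chordal extension of the graph that joins $\b\ne\g$ when $\b+\g+\supp(g_j)$ meets $\C^{(k)}$. The \emph{maximal} extension completes each connected component. For every choice of extensions, the graphs and the sets $\C^{(k)}$ increase with $k$.

The relaxation $(\mathrm Q^{\text{cs-ts}}_{d,k})$ only asks that each $M_{l,j}(\y)$ agree with some PSD matrix on the diagonal and on the edges of $G^{(k)}_{l,j}$. Its value satisfies $\rho_d^{(k)}\le\rho_d\le\rho^*$.

\subsection{Matching two moments on a sphere}
The next lemma combines the random signs of \cite{NRT} with a two-point step in the spirit of \cite{SZ}.

\begin{lemma}\label{round}
Let $\mu\in\R^n$ and $V\succeq0$, with $\tau=\Tr V>0$ and $\|\mu\|^2+\tau\le1$. There is a random vector $\z$ with mean $\mu$ and covariance $V$ such that $\|\z\|^2=\|\mu\|^2+\tau$ and
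\[
\E|z_i-\mu_i|^e\le C\tau^{1-e/2}V_{ii}^{e/2}\qquad(e=3,4).
\]
In particular, $\sum_i\E|z_i-\mu_i|^3\le C(\sum_iV_{ii}^2)^{1/2}$.
\end{lemma}
\begin{proof}
Write $V=\sum_av_av_a^T$ with orthogonal vectors $v_a$, and let $\zeta=\sum_a\pm v_a$ with independent uniform signs. Then $\|\zeta\|^2=\tau$. Put $\nu=2\mu^T\zeta/\tau$, so that $\E\nu^2\le4/\tau$. The two roots of $\lambda^2+\nu\lambda=1$ have opposite signs. Given $\zeta$, choose $\lambda$ among them with mean zero. Then $\E[\lambda^2\mid\zeta]=1$, and $\z=\mu+\lambda\zeta$ has the required mean, covariance and norm.

Since $|\lambda|\le1+|\nu|$, we have $\E|\lambda\zeta_i|^e\le\E[(1+|\nu|)^{e-2}|\zeta_i|^e]$. The Cauchy--Schwarz and Khintchine inequalities give the moment bound. Finally, $\sum_iV_{ii}^{3/2}\le\tau^{1/2}(\sum_iV_{ii}^2)^{1/2}$.
\end{proof}
If $V=0$ we simply take $\z=\mu$.

\section{The parity relaxation}\label{sec:par}
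Let $P_l=\{(\a)_2:\a\in\A_l\}$. This set contains $0$ and is in general far from being a subgroup. Let $H_j$ be the subgroup generated by the parities of $\supp(g_j)$.

\medskip
\noindent{\bf Assumption 1.} For $j\in J_l$ we have $H_j\subseteq P_l$. For $l\ge2$, both $P_l$ and $P_{l^-}$ contain every parity supported in $S_l$.
\medskip

This holds automatically for a single ball. It can always be enforced by adding square-free exponents to $\A$: at most $2^{|S_l|}$ for clique $l$, and at most $2^t$ for a constraint with $t$ non-even terms. In \cite{CS}, the set $\A$ is exactly the union of the supports. There, a subgroup $H$ of parities is added by the redundant constraint $|H|+\sum_{\pi\in H}\x^\pi\ge0$.

Call the entry $(\b,\g)$ of $M_{l,j}(\y)$ \emph{specified} if all exponents in $\b+\g+\supp(g_j)$ have parity in $P_l$. The \emph{parity relaxation} is
\begin{equation*}
(\mathrm Q_d^{\mathrm{par}}):\quad
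\begin{cases}
\inf&L_\y(f)\\
\text{s.t.}&\text{the specified entries of each $M_{l,j}(\y)$ have a PSD completion},\\
&y_{\mathbf 0}=1.
\end{cases}
\end{equation*}
We denote its value by $\rho_d^{\mathrm{par}}$. In clique $l$ it has at most $|P_l|\binom{|I_l|+d}{d}$ moments, against $\binom{|I_l|+2d}{2d}$ for $(\mathrm Q_d^{\mathrm{cs}})$.

\begin{proposition}\label{contain}
Let $d\ge|\a|$ for all $\a\in\A$. Suppose that $k\ge d$, or that $k\ge2$ and the chordal extensions are maximal. Then every feasible solution of $(\mathrm Q^{\text{\rm cs-ts}}_{d,k})$ is feasible for $(\mathrm Q_d^{\mathrm{par}})$. In particular $\rho_d^{\mathrm{par}}\le\rho_d^{(k)}$.
\end{proposition}
\begin{proof}
We claim that $\C^{(k-1)}$ contains every exponent $\pi+2w\in\N^{I_l}_{2d}$, where $\pi\ne0$ is a $0/1$ vector in $P_l$. By definition of $P_l$, some $\pi+2u$ lies in $\A_l$, and hence in $\C^{(0)}$.

Consider arbitrary extensions first. A non-even $\a\in\N^{I_l}_{2d-2}$ is a sum of two distinct row indices of $M_{l,l}$. So if the set $\a+\supp(g_l)=\{\a\}\cup\{\a+2e_i:i\in I_l\}$ meets $\C^{(k')}$, then it is contained in $\C^{(k'+1)}$. One step can therefore add, delete or exchange a summand $2e_i$. We reach $\pi+2w$ from $\pi+2u$ in at most $\max(|u|,|w|)\le d-1$ steps.

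Now consider maximal extensions. Since $\pi\ne0$, we can write $\pi=\pi'+\pi''$ and $w=w'+w''$ so that $\pi'+2w'$ and $\pi''+2w''$ have degree at most $d$. In $G^{(0)}_{l,0}$, distinct nodes of equal parity are adjacent, and $\pi'+2u$ is adjacent to $\pi''$. So $\pi'+2w'$ and $\pi''+2w''$ lie in one component, and their sum lies in $\C^{(1)}$. This proves the claim.

Let $(\b,\g)$ be a specified entry of $M_{l,j}$ with $\b\ne\g$, and let $\a\in\supp(g_j)$. If $\a+\b+\g$ is not even, it lies in $\C^{(k-1)}$ by the claim. Otherwise write $\a=\a'+\a''$ with both parts of degree at most $d_j$. One of the pairs $(\a'+\b,\a''+\g)$ and $(\a'+\g,\a''+\b)$ has distinct members, so $\a+\b+\g\in\C^{(0)}$. In both cases $\{\b,\g\}$ is an edge of $G^{(k)}_{l,j}$.
\end{proof}

Our main result says that these few moments are close to those of a probability measure.

\begin{theorem}[extraction]\label{main}
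Suppose that Assumption 1 holds and $d\ge4r$. From any feasible solution $\y$ of $(\mathrm Q_d^{\mathrm{par}})$ one can construct a random point $\x^*\in\mathbf B$ with the following properties. For every $l$, with $\epsilon_l=C\sqrt{(1+s_l)/d}$,
\begin{enumerate}
\item[(a)] $|\E h(\x^*)-L_\y(h)|\le\epsilon_l\ts h$ for all $h\in\R[\x(I_l)]$ of degree at most $r$ whose exponents have parity in $P_l$;
\item[(b)] $\E\,g_j(\x^*)_-\le\epsilon_l\|g_j\|_1$ for all $j\in J_l$.
\end{enumerate}
\end{theorem}

\section{Extracting a solution}\label{sec:ext}
Until Section~\ref{sec:glue} we work in one clique. We number its variables $1,\dots,n$ and write $P=P_l$, $R=R_l$, $g=g_l$ and $L=L_\y$. A polynomial of degree at most $2d$ is \emph{admissible} if its exponents have parity in $P$. Feasibility provides PSD bilinear forms $B_0$ and $B_1$, on polynomials of degrees at most $d$ and $d-1$, such that
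\[
B_e(\x^\b,\x^\g)=L(g^e\x^{\b+\g})\quad\text{whenever }(\b+\g)_2\in P\qquad(e=0,1).
\]
Their other entries are arbitrary, and need not depend only on $\b+\g$. We call $L$ \emph{total} if $P=\Z_2^n$.

For a subgroup $H\subseteq P$, let $L^H$ agree with $L$ on monomials with parity in $H$ and vanish on all other monomials. Suppose that $g_j$ has all its parities in $H$, as $g_0$ and $g$ do. Then the matrix of $L^H$ for $g_j$ is block diagonal along the cosets of $H$. Its blocks are fully specified principal submatrices of $M_{l,j}(\y)$, so it is PSD. In particular, $L^H$ is total and nonnegative on $\Q_d(g)$.

\subsection{A symmetric tensor matrix}
We work in the ring $\R[\x,t]/(t^2-g)$ and extend $L$ by $L(h+th')=L(h)$. The vector
\[
v=2^{-1/2}\big(1,\,x_1,\dots,x_n,\,t,\,\sqrt{1-R^2}\big),
\]
indexed by $\I=\{0,\dots,n+2\}$, satisfies $v^Tv=1$. For a word $u\in\I^d$ write $v_u=v_{u_1}\cdots v_{u_d}=h_u+th'_u$. Then $\deg h_u\le d$ and $\deg h'_u\le d-1$. All exponents of $h_u$ and $h'_u$ have the same parity $\pi(u)$, which counts the letters $1,\dots,n$ of $u$ modulo $2$. Define
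\[
X_{uw}=B_0(h_u,h_w)+B_1(h'_u,h'_w)\qquad(u,w\in\I^d).
\]
The matrix $X$ is PSD and invariant under permutations of the $d$ tensor factors. If $\pi(u)+\pi(w)\in P$,/then $X_{uw}=L(v_uv_w)$. In particular $\Tr X=1$.

For a matrix $O$ acting on $(\R^\I)^{\otimes e}$, $e\le d$, put
\[
\br O=\Tr\big(X(O\otimes I)\big),\qquad \widehat O=(v^{\otimes e})^TO\,v^{\otimes e}.
\]
We call $\widehat O$ the \emph{symbol} of $O$. For $\sigma\in\{\pm1\}^n$ let $D_\sigma=\operatorname{diag}(1,\sigma,1,1)$. We say that $O$ \emph{has parity} $\pi$ if $D_\sigma^{\otimes e}OD_\sigma^{\otimes e}=\sigma^\pi O$ for all $\sigma$.

\begin{lemma}\label{symbol}
If $O$ is a sum of matrices with parities in $P$, then $\br O=L(\widehat O)$.
\end{lemma}
\begin{proof}
If $O$ has parity $\pi$, then $(O\otimes I)_{uw}=0$ unless $\pi(u)+\pi(w)=\pi$. On these entries $X_{uw}=L(v_uv_w)$. Since $v^Tv=1$, the symbol of $O\otimes I$ is $\widehat O$.
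\end{proof}

\subsection{Estimating the large coordinates}
Let $e_0,\dots,e_{n+2}$ be the standard basis of $\R^\I$. We use two families of PSD matrices, each summing to $I$. The first is $(e_ie_i^T)_{i\in\I}$. The second is
\[
Z_\varepsilon=2^{-n}\big(w_\varepsilon w_\varepsilon^T+e_{n+1}e_{n+1}^T+e_{n+2}e_{n+2}^T\big),
\quad w_\varepsilon=(1,\varepsilon,0,0),\quad\varepsilon\in\{\pm1\}^n .
\]
Let $N=\lfloor d/4\rfloor$, fix an integer $N'\in[N,2N]$, and put $M=d-N-N'$. Then $M\ge d/4\ge r$. An \emph{observation} $\omega$ consists of $N$ indices $i_1,\dots,i_N\in\I$ and $N'$ sign vectors $\varepsilon^1,\dots,\varepsilon^{N'}$. We draw it with probability $\br{W_\omega}$, where
\[
W_\omega=e_{i_1}e_{i_1}^T\otimes\dots\otimes e_{i_N}e_{i_N}^T\otimes Z_{\varepsilon^1}\otimes\dots\otimes Z_{\varepsilon^{N'}} .
\]
Let $\kappa_i$ count the indices equal to $i$, and let $\bar\varepsilon$ be the mean of the sign vectors. Our estimate $\bc=\bc(\omega)$ is
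\[
c_i=\sgn(\bar\varepsilon_i)\min\big(1,\sqrt{2\kappa_i/N}\big)\qquad(i\in[n]),
\]
with $\sgn0=0$. Thus $\bc\in\mathcal D$. Let $\sigma\omega$ be obtained by multiplying every sign vector coordinatewise by $\sigma$. Then
\begin{equation}\label{cov}
D_\sigma^{\otimes(N+N')}W_\omega D_\sigma^{\otimes(N+N')}=W_{\sigma\omega},\qquad c_i(\sigma\omega)=\sigma_ic_i(\omega).
\end{equation}

For $S\subseteq[n]$, the \emph{restriction} $\omega|_S$ replaces every index outside $S$ by a blank, and keeps only the coordinates in $S$ of the sign vectors. It determines $c_i$ for $i\in S$. Summing the matrices of one family over the forgotten data gives matrices with the symbols
\begin{equation}\label{marg}
\frac{x_i^2}{2},\qquad 1-\frac{\|\x(S)\|^2}{2},\qquad
\frac{(1+\sum_{i\in S}\varepsilon_ix_i)^2+1-\|\x(S)\|^2}{2^{|S|+1}}
\end{equation}
for an index $i\in S$, a blank and a sign vector, respectively. For $S=\{i\}$ the last symbol is $(1+\varepsilon_ix_i)/2$.

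For $O$ acting on at most $M$ factors, let $\br O_\omega=\br{W_\omega\otimes O}/\br{W_\omega}$. Observations of probability zero can be ignored, because their numerators vanish too. The functional $\br\cdot_\omega$ is given by a PSD matrix of trace one on $M$ factors, which is invariant under their permutations. Let $O$ be symmetric and act on one factor. The average of its $M$ copies has nonnegative variance, so
\begin{equation}\label{var}
\br O_\omega^2\le\Big(1-\frac1M\Big)\br{O\otimes O}_\omega+\frac1M\br{O^2}_\omega .
\end{equation}

Put $\ell_0=\sqrt2e_0$ and $\ell_i=\sqrt2(e_i-c_ie_0)$, so that $\ell_0^Tv=1$ and $\ell_i^Tv=x_i-c_i$. With $U_i=\ell_i\ell_i^T$ for $i\in[n]$, define
\[
a_i=\br{U_i}_\omega,\qquad b_i=\br{U_i\otimes U_i}_\omega+\frac{8a_i}{M-1},\qquad \eta=\Big(\sum_ib_i\Big)^{1/2}.
\]
The numbers $a_i$ and $b_i$ serve as conditional second and fourth moments of $x_i-c_i$.

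\begin{lemma}\label{small}
For every $\omega$, we have $\sum_ia_i\le8$, $a_i^2\le b_i$ and $\br{U_i\otimes U_j}_\omega\le(b_i+b_j)/2$. Moreover, $\E a_i\le C/d$ and $\E\eta^2\le C/d$.
\end{lemma}
\begin{proof}
Since $\bc\in\mathcal D$, we have $\sum_iU_i\preceq8I$, $U_i^2\preceq4U_i$ and $(U_i-U_j)^2\preceq8(U_i+U_j)$. The first three claims follow, using \eqref{var} with $O=U_i$ and with $O=U_i-U_j$.

We have $D_\sigma\ell_i(\omega)=\sigma_i\ell_i(\sigma\omega)$. By \eqref{cov}, the matrix $\sum_\omega W_\omega\otimes U_i^{\otimes q}$ therefore has parity $0$. By Lemma~\ref{symbol} and \eqref{marg},
\begin{equation}\label{phi}
\E\br{U_i^{\otimes q}}_\omega=L(\phi_q(x_i))
\end{equation}
for an even univariate polynomial $\phi_q$ of degree at most $d+2q$. For $x\in[-1,1]$, the value $\phi_q(x)$ is the mean of $(x-c_i)^{2q}$ when $\kappa_i$ is binomial with parameters $(N,x^2/2)$ and $\bar\varepsilon_i$ is an average of $N'$ independent signs of mean $x$.

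In this experiment, $Y=2\kappa_i/N$ has mean $x^2$ and variance at most $2x^2/N$. For $x\neq0$,
\begin{equation}\label{est}
\begin{gathered}
|x-c_i|\le\big|\sqrt Y-|x|\big|+2|x|\,\mathbf 1\{|\bar\varepsilon_i-x|\ge|x|\},\\
\big(\sqrt Y-|x|\big)^2\le\min\big(|Y-x^2|,\ (Y-x^2)^2/x^2\big).
\end{gathered}
\end{equation}
The indicator has mean at most $1/(Nx^2)$ by Chebyshev's inequality. Hence
\[
\phi_1(x)\le12/N,\qquad\phi_2(x)\le144x^2/N\qquad\text{on }[-1,1].
\]
By the Markov--Luk\'acs theorem, a univariate polynomial of degree at most $2d$ that is nonnegative on $[-1,1]$ lies in $\Q_d(1-x^2)$. Since $\Q_d(1-x_i^2)\subseteq\Q_d(g)$, we may apply $L^{\{0\}}$, and thus $L$, to these even inequalities. As $\sum_iL(x_i^2)\le1$, we get $\E a_i\le12/N$ and $\E\eta^2\le144/N+64/(M-1)$.
\end{proof}

The factor $x^2$ in the bound for $\phi_2$ is what eliminates the dimension.

\subsection{Reduction to a quadratic problem}
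Let $\Gamma=\Gamma(\omega)$ be the PSD matrix $(2\br{e_ie_j^T}_\omega)_{0\le i,j\le n}$. If $L$ is total, then $\Gamma$ is the first-order moment matrix of
\[
L_\omega(h):=L(\widehat W_\omega h)/L(\widehat W_\omega).
\]
In that case $L_\omega$ is nonnegative on $\Q_M(g)$, because $\widehat W_\omega\in\Q_{N+N'}(g)$.

\begin{lemma}\label{quad}
Let $\deg h\le r$. If $h$ is admissible, then
\[
\big|L(h)-\E\Tr(\Gamma Q_\bc(h))\big|\le C\ts h\,\E\eta .
\]
If $L$ is total, then $|L_\omega(h-T_\bc h)|\le C\ts h\,\eta$ for every $\omega$.
\end{lemma}
\begin{proof}
Each summand of \eqref{taylor} has the form $\bc^\b\xi_i\xi_j\xi_{j'}x_{u_1}\cdots x_{u_e}$ with $e\le r-3$. It is the symbol of $O=\bc^\b ww'^T$, where
\[
w=\ell_i\otimes\ell_0\otimes\sqrt2e_{u_1}\otimes\dots\otimes\sqrt2e_{u_e},\qquad
w'=\ell_j\otimes\ell_{j'}\otimes\ell_0^{\otimes e}.
\]
By Cauchy--Schwarz, the bound $e_ue_u^T\preceq I$, and Lemma~\ref{small},
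\[
|\br O_\omega|\le2^r\sqrt{a_i(b_j+b_{j'})} .
\]
Let $E_\a(\omega)$ be the sum of the numbers $\br O_\omega$ over the summands for $\x^\a$. It is zero if $|\a|\le2$. Another application of Cauchy--Schwarz gives
\begin{equation}\label{rem}
\sum_\a|h_\a E_\a(\omega)|\le C\ts h\Big(\sum_ia_i\Big)^{1/2}\Big(\sum_ib_i\Big)^{1/2}\le C\ts h\,\eta .
\end{equation}

Conjugation by the tensor power of $D_\sigma$ sends each of these matrices $O(\omega)$ to $\sigma^\a O(\sigma\omega)$. The same is true for $O=2Q_\bc(\x^\a)$, padded with zeros, whose symbol is $T_\bc\x^\a$. By \eqref{cov}, in each case $\sum_\omega W_\omega\otimes O(\omega)$ has parity $(\a)_2$. The symbols of these sums add up to $\sum_\omega\widehat W_\omega\x^\a=\x^\a$. For $(\a)_2\in P$, Lemma~\ref{symbol} thus yields
\[
L(\x^\a)=\E\big[\Tr(\Gamma Q_\bc(\x^\a))+E_\a(\omega)\big].
\]
Together with \eqref{rem}, this proves the first claim. If $L$ is total, Lemma~\ref{symbol} applies to each $W_\omega\otimes O$ separately. Then $E_\a(\omega)=L_\omega(\x^\a-T_\bc\x^\a)$, and the second claim follows.
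\end{proof}

\begin{proposition}\label{one}
There is a random vector $\z$, drawn conditionally on $\omega$, such that $\|\z\|\le R$, $\E(z_i-c_i)^2\le C/d$ for all $i$, and
\[
|\E h(\z)-L(h)|\le C\ts h/\sqrt d
\]
for all admissible $h$ of degree at most $r$.
\end{proposition}
\begin{proof}
Because the completions are arbitrary, $\Gamma$ must first be normalized. Write it as the Gram matrix of vectors $\gamma_0,\dots,\gamma_n$, and put $\theta^2=\sum_{i\ge1}\|\gamma_i\|^2$. Consider the diagonal matrices
\[
O_1=2e_0e_0^T-I,\qquad O_2=2\sum_{i=1}^{n+1}e_ie_i^T-R^2I .
\]
Both have symbol $0$. Their squares have symbols $1$ and $2R^2-R^4$. By \eqref{var} and Lemma~\ref{symbol}, $\E\br{O_1}_\omega^2\le1/M$ and $\E\br{O_2}_\omega^2\le2R^2/M$. Since $\|\gamma_0\|^2=1+\br{O_1}_\omega$ and $\theta^2\le R^2+\br{O_2}_\omega$, the quantity
\[
\delta^2:=(\|\gamma_0\|-1)^2+\max(\theta-R,0)^2
\]
satisfies $\E\delta^2\le3/M$.

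Replace $\gamma_0$ by a nearest unit vector. If $\theta>R$, also multiply $\gamma_1,\dots,\gamma_n$ by $R/\theta$. The squared displacements sum to $\delta^2$. Both the old and the new Gram matrix have trace at most $2$, so they are within $3\delta$ in trace norm. The new one has the form
\[
\Gamma'=\begin{pmatrix}1&\mu^T\\ \mu&\mu\mu^T+V\end{pmatrix},\qquad V\succeq0,\qquad\|\mu\|^2+\Tr V\le R^2 .
\]
Draw $\z$ by Lemma~\ref{round}, and put $a'_i=\E[(z_i-c_i)^2\mid\omega]=V_{ii}+(\mu_i-c_i)^2$. Since $a_i=\|\gamma_i-c_i\gamma_0\|^2$ and $\|\bc\|^2\le2$, we have $a_i'\le2a_i+\delta_i$, where $\delta_i\ge0$ and $\sum_i\delta_i\le8\delta^2$. Lemma~\ref{small} gives $\E a'_i\le C/d$ and $(\sum_i{a'_i}^2)^{1/2}\le2\eta+8\delta^2$.

Moreover, $\sum_i|\mu_i-c_i|^3\le\|\mu-\bc\|(\sum_i{a'_i}^2)^{1/2}$. Combining this with Lemma~\ref{round}, we obtain
\begin{equation}\label{third}
\E\Big[\sum_i|z_i-c_i|^3\ \Big|\ \omega\Big]\le C(\eta+\delta^2).
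\end{equation}
The conditional mean of $T_\bc h(\z)$ is $\Tr(\Gamma'Q_\bc(h))$. By Lemma~\ref{norm}(i) and (ii),
\[
\big|\E[h(\z)\mid\omega]-\Tr(\Gamma Q_\bc(h))\big|\le C\ts h\,(\eta+\delta+\delta^2).
\]
Take expectations and apply Lemmas~\ref{small} and~\ref{quad}.
\end{proof}

\subsection{The other constraints}
Even for total $L$, the number $L_\omega(g_j)$ may be negative, since the relaxation does not control multiples of $gg_j$. The next lemma bounds this effect.

\begin{lemma}\label{cons}
Let $L$ be total, and suppose that its localizing matrices for $g_j$, $j\in J$, are PSD. Then
\[
\E\max_{j\in J}\frac{L_\omega(g_j)_-}{\ts{g_j}}\le\frac{C\log(1+|J|)}{d}.
\]
\end{lemma}
\begin{proof}
Let $u=g_j/\ts{g_j}$ and $D=2\lfloor d/(4r)\rfloor$. By Lemma~\ref{norm}(iii), $1\pm u\in\Q_r(g)$. The identity
\[
1-(1-u)^D=\tfrac12\big(u(2-u)^2+(2-u)u^2\big)\sum_{e<D/2}(1-u)^{2e}
\]
then shows that $L((1-u)^D)\le1$. The polynomial $(1-u)^D$ minus any of its tangents in $u$ is an SOS of degree at most $rD\le2M$. Hence $(1-L_\omega(u))^D\le L_\omega((1-u)^D)$, and the mean of the right side is at most $1$.

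The maximum $\psi$ in the statement therefore satisfies $\E(1+\psi)^D\le1+|J|$. So $\E\psi\le(1+|J|)^{1/D}-1$. This proves the bound if $\log(1+|J|)\le D$. Otherwise use $\psi\le1$.
\end{proof}

\begin{lemma}\label{local}
Under Assumption 1, $\E\,g_j(\bc)_-\le C\|g_j\|_1/\sqrt d$ for every constraint of the clique.
\end{lemma}
\begin{proof}
By \eqref{cov}, the matrix $\sum_\omega g_j(\bc(\omega))_-W_\omega$ is invariant under every $\sigma$ with $\sigma^\pi=1$ for all $\pi\in H_j$. It is thus a sum of matrices with parities in $H_j\subseteq P$. By Lemma~\ref{symbol}, the expectation is unchanged if we replace $L$ by $L^{H_j}$. So we may assume that $L$ is total and has a PSD localizing matrix for $g_j$.

Telescoping, Cauchy--Schwarz and the bound $L_\omega(\x^{2\g})\le1$ give $|L_\omega(\x^\a)-\bc^\a|\le\sum_i\alpha_i\sqrt{a_i}$ for $|\a|\le r$. Now apply Lemmas~\ref{small} and~\ref{cons}.
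\end{proof}

\subsection{Gluing the cliques}\label{sec:glue}
\begin{proof}[Proof of Theorem~\ref{main}]
Use the same $N'$ in all cliques. In clique $l$ or $l^-$, fix a value of $\omega|_{S_l}$ and sum the corresponding matrices $W_\omega$. The sum is invariant under sign changes outside $S_l$, so Lemma~\ref{symbol} applies to it by Assumption 1. Its symbol is a product of the polynomials \eqref{marg}, which do not depend on the clique. Hence $\omega|_{S_l}$ has the same law in both cliques.

We can now carry out the following procedure.
\begin{enumerate}
\item Draw $\omega_1$. For $l=2,\dots,p$, draw $\omega_l$ conditionally on $\omega_l|_{S_l}=\omega_{l^-}|_{S_l}$.
\item Given $\omega_l$, draw $\z^l\in\R^{I_l}$ by Proposition~\ref{one}.
\item Let $x_i^*$ be a number of least absolute value among the $z_i^l$ with $i\in I_l$.
\end{enumerate}
By induction, each $\omega_l$ has the correct law, and all cliques containing $i$ compute the same $c_i$. Step (3) ensures that $\x^*\in\mathbf B$. Proposition~\ref{one} gives
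\begin{equation}\label{glue}
\E\|\x^*(I_l)-\z^l\|^2\le\sum_{l'\ne l}\ \sum_{i\in I_l\cap I_{l'}}\E(z_i^{l'}-z_i^l)^2\le\frac{Cs_l}{d}.
\end{equation}
Since $h$ is $C\ts h$-Lipschitz on the unit ball, (a) follows. Also $\E|x_i^*-c_i|\le C\sqrt{(1+s_l)/d}$ for $i\in I_l$. On $[-1,1]^n$ we have $|\x^\a-\bc^\a|\le\sum_i\alpha_i|x_i-c_i|$, so (b) follows from Lemma~\ref{local}.
\end{proof}

Given the completions, the procedure takes $(|I_l|+3)^{O(d)}$ operations of linear algebra in clique $l$. The sign vectors are drawn one coordinate at a time, using the explicit partial sums of the matrices $Z_\varepsilon$.

\section{Convergence analysis}\label{sec:conv}

\subsection{Global convergence}
\begin{theorem}\label{rate}
Suppose that Assumption 1 holds, that $d\ge4r$, and that $d\ge|\a|$ for all $\a\in\A$. Let $k\ge d$ with arbitrary chordal extensions, or $k\ge2$ with maximal ones. If $\K=\mathbf B$, then
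\begin{equation}\label{bound}
0\le\rho^*-\rho_d^{(k)}\le\rho^*-\rho_d^{\mathrm{par}}\le C\sum_{l=1}^p\ts{f_l}\sqrt{\frac{1+s_l}{d}} .
\end{equation}
For general $\K$, both $\rho_d^{\mathrm{par}}$ and $\rho_d^{(k)}$ tend to $\rho^*$ as $d\to\infty$, with $k$ as above.
\end{theorem}
\begin{proof}
If $\K=\mathbf B$, then $\rho^*\le\E f(\x^*)$. Apply Theorem~\ref{main}(a) to each $f_l$ and use Proposition~\ref{contain}. For general $\K$ and any $\epsilon>0$, compactness gives a $\lambda$ with $f+\lambda\sum_j(g_j)_-\ge\rho^*-\epsilon$ on $\mathbf B$. Parts (a) and (b) of Theorem~\ref{main} then give $\liminf_d\rho_d^{\mathrm{par}}\ge\rho^*-\epsilon$.
\end{proof}

To deduce \eqref{simple}, let $w$ be the oscillation of $f$ on the unit ball. Restricting to lines through the origin shows that each nonconstant homogeneous part of $f$ is at most $Cw$ in absolute value there. Restricting to at most $r$ variables shows that $|f_\a|\le Cw$ for $\a\ne\mathbf 0$. Hence $\ts{f-f(0)}\le C\Delta w$.

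\begin{example}\rm
In \cite[\S5.2]{CS}, the generalized Rosenbrock function
\[
1+\sum_{i=2}^n\big(100(x_i-x_{i-1}^2)^2+(1-x_i)^2\big)
\]
is minimized with a unit ball constraint on each block of $b=20$ consecutive variables. Let $b\ge2$ be any divisor of $n$. The cliques are the blocks and the pairs that link consecutive blocks. Add the redundant ball of radius $\sqrt2$ on each pair, and rescale. Then $s_l\le2$, and Assumption 1 already holds because of the linear terms. The linear part of $f_l$ has norm $O(\sqrt b)$, and the rest has norm $O(1)$. The oscillation of $f$ on $\K$ is at least a constant times $n/\sqrt b$: for large $b$, compare the points $\pm b^{-1/2}(1,\dots,1)$, and for bounded $b$, move one coordinate in each block. So the error relative to the oscillation is $O(d^{-1/2})$, uniformly in $n$ and $b$.
\end{example}

\subsection{A sparse representation theorem}
In \cite[Theorem~4.2]{CS}, the multipliers may use the whole subgroup generated by the parities of $\A$, and no degree bound is given. For ball constraints, the parities themselves suffice.

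\begin{theorem}[sparse representation]\label{rep}
Suppose that $m=p$, that Assumption 1 holds, and that $d\ge4r$. If $\min_\K f$ is at least the right side of \eqref{bound}, then
\[
f=\sum_{l=1}^p(\sigma_{l,0}+\sigma_{l,1}g_l),
\]
where $\sigma_{l,e}$ has a PSD Gram matrix indexed by $\N^{I_l}_{d-e}$ whose entry $(\b,\g)$ vanishes unless $(\b+\g)_2\in P_l$.
\end{theorem}
\begin{proof}
Regard $(\mathrm Q_d^{\mathrm{par}})$ as an SDP in the moments and the unspecified entries. The uniform measure on $\K$ gives a strictly feasible point, and $\rho_d^{\mathrm{par}}\ge0$ by Theorem~\ref{main}. So the dual optimum is attained and equals $\rho_d^{\mathrm{par}}$. The dual matrices vanish at the unspecified entries, and they represent $f-\rho_d^{\mathrm{par}}$. Add $\rho_d^{\mathrm{par}}$ to $\sigma_{1,0}$.
\end{proof}

\subsection{Constraints with many terms}
For a constraint that involves a whole clique, $\|g_j\|_1$ may be large although $\ts{g_j}$ is bounded. Such constraints can be handled by $(\mathrm Q_d^{\mathrm{cs}})$, whose value CS-TSSOS reaches when maximal extensions are iterated \cite[Theorem~4.1]{CS}. Assumption 1 is not needed here.

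\begin{theorem}\label{many}
Let $d\ge4r$ and let $\y$ be feasible for $(\mathrm Q_d^{\mathrm{cs}})$. There is a random point $\x^*\in\mathbf B$ such that, for every $l$ and with $\epsilon_l'=C\sqrt{(|J_l|+s_l)/d}$,
\[
|\E f_l(\x^*)-L_\y(f_l)|\le\epsilon_l'\ts{f_l},\qquad
\E\max_{j\in J_l}\frac{g_j(\x^*)_-}{\ts{g_j}}\le\epsilon_l' .
\]
\end{theorem}
\begin{proof}
Now $L$ is total in every clique. Draw $N'$ uniformly from $\{N,\dots,2N-1\}$, once for all cliques. Fix a clique, and let $\mu$ and $V$ be the mean and covariance of $L_\omega$. We first show that
\begin{equation}\label{pin}
\E\|V\|_F^2\le2/N,
\end{equation}
by a potential argument of the kind used in \cite{BRS,Eld}. Observe one more sign vector $\varepsilon$, and let $\mu^+$ be the new mean. Direct expansion gives $\sum_\varepsilon\widehat Z_\varepsilon\varepsilon=\x$ and $\sum_\varepsilon\widehat Z_\varepsilon\varepsilon\varepsilon^T=I+\x\x^T-\operatorname{diag}(x_i^2)$. Hence
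\[
\E[(\mu^+-\mu)^TV\varepsilon\mid\omega]=\|V\|_F^2,\qquad\E[\|V\varepsilon\|^2\mid\omega]\le2\|V\|_F^2 .
\]
By Cauchy--Schwarz, $\E[\|\mu^+-\mu\|^2\mid\omega]\ge\|V\|_F^2/2$. The successive means form a martingale in the unit ball, so the expected squares of their increments sum to at most $1$. This proves \eqref{pin}.

Let $\Pi$ be the orthogonal projection onto the span of $V^{1/2}\mu$ and the vectors $V^{1/2}\nabla(T_\bc g_j)(\mu)$, $j\in J_l$. Put $V'=V^{1/2}(I-\Pi)V^{1/2}$. Then
\[
0\preceq V'\preceq V,\qquad\Tr(V-V')\le\sqrt{|J_l|+1}\,\|V\|_F .
\]
Apply Lemma~\ref{round} to $\mu$ and $V'$. The vector $\zeta$ in its proof is orthogonal to $\mu$ and to all these gradients, so we can take $\z=\mu+\zeta$. As $V'\preceq V$, we still have $\|\z\|\le R$, $\E[(z_i-c_i)^2\mid\omega]\le a_i$, and \eqref{third} with $\delta=0$.

For $\deg h\le r$ and $H=\frac12\nabla^2h(\bc)$,
\[
T_\bc h(\z)-L_\omega(T_\bc h)=\nabla(T_\bc h)(\mu)^T\zeta+\big(\zeta^TH\zeta-\Tr(HV')\big)-\Tr(H(V-V')).
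\]
Given $\omega$, the first two terms have mean zero, and the first vanishes for $h=g_j$. The second has variance at most $2\|H\|^2\|V\|_F^2$. A maximum of $|J_l|$ such normalized terms is at most the square root of the sum of their squares. With \eqref{pin}, \eqref{third}, and Lemmas~\ref{norm} and~\ref{quad}, we get
\[
\E\max_{j\in J_l}\frac{|g_j(\z)-L_\omega(g_j)|}{\ts{g_j}}\le C\sqrt{\frac{|J_l|}{d}},\qquad
|\E f_l(\z)-L(f_l)|\le C\ts{f_l}\sqrt{\frac{|J_l|}{d}} .
\]
Apply Lemma~\ref{cons}, glue as in Section~\ref{sec:glue}, and use \eqref{glue} with Lemma~\ref{norm}(i).
\end{proof}

\begin{corollary}\label{putinar}
Let $g_1=1-\|\x\|^2$ and $\ts{g_j}\le1$ for $2\le j\le m$. Suppose that the {\L}ojasiewicz inequality $\operatorname{dist}(\x,\K)^\ell\le\lambda\max_jg_j(\x)_-$ holds on the unit ball, with $\ell,\lambda\ge1$. If $f\ge\epsilon>0$ on $\K$, then $f=\sum_{j=0}^m\sigma_jg_j$ with SOS $\sigma_j$ and $\deg(\sigma_jg_j)\le2d$, as soon as
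\[
d\ge m\lambda^2\big(C\ts f/\epsilon\big)^{2\ell}.
\]
\end{corollary}
\begin{proof}
Since $\epsilon\le\ts f$, we may assume $d\ge4r$. Apply Theorem~\ref{many} with one clique. By the Lipschitz bound and Jensen's inequality, every feasible $\y$ satisfies
\[
L_\y(f)\ge\epsilon-C\ts f(\lambda\epsilon_1')^{1/\ell}-\epsilon_1'\ts f\ge\epsilon/2 .
\]
In the presence of a ball constraint, the moment and SOS relaxations have the same value \cite{JH}. This value is positive, so $f$ has the stated representation.
\end{proof}

\subsection{Sharpness}\label{sec:sharp}
\begin{proposition}\label{lower}
There are absolute constants $c_0,C_0>0$ such that, for every large $d$, there exist:
\begin{enumerate}
\item[(a)] a quartic $f$ without cubic terms, with $\ts f\le C_0$, such that $\rho^*-\rho_d\ge c_0/d$ on the unit ball;
\item[(b)] a POP with only ball constraints and a quadratic objective $f\in\R[\x(I_1)]$, with $\ts f\le C_0$ and $s_1\le C_0d$, such that $\rho^*-\rho_d\ge c_0$.
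\end{enumerate}
\end{proposition}
\begin{proof}
By \cite{Gri,Sch}, there is a system of $\Theta(d)$ equations $u_iu_ju_{j'}=b$, with $b=\pm1$, in $\Theta(d)$ variables, that has two properties. Every point of the cube violates $\Omega(d)$ equations, and the moment relaxation of order $d+2$ of the system together with $u_i^2=1$ is feasible. The system is random of constant density. Deleting the few equations that contain a variable of large degree, we may assume that each variable occurs $O(1)$ times.

For each equation take a new variable $w$ and the polynomial $(u_i+u_j+u_{j'}-b-2w)^2$. Add these polynomials and replace the squares of variables by $1$. The result $F$ is a multilinear quadratic in $n=\Theta(d)$ variables. A violated equation contributes at least $4$, so $F\ge c_1n$ on $\{\pm1\}^n$, and hence on $[-1,1]^n$, for some $c_1>0$. The substitution $w=(u_i+u_j+u_{j'}-b)/2$ gives a feasible functional of order $d$ on the cube at which $F$ has value $0$. In both parts we use it with the variables divided by $\sqrt n$, and obtain $\rho_d\le0$.

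For (a), let $f=n^{-2}\big(F(\sqrt n\x)+K\sum_i(nx_i^2-1)^2\big)$. If $\sqrt n\x$ has distance $\delta$ from $\{\pm1\}^n$, then $F(\sqrt n\x)\ge c_1n-O(\sqrt n\delta+\delta^2)$ and $\sum_i(nx_i^2-1)^2\ge\delta^2$. So $f\ge c_1/(2n)$ for a large constant $K$.

For (b), let $f=F(\sqrt n\x)/n$, $I_1=[n]$ and $R_1=1$. For each $i$, add a clique of radius $n^{-1/2}$ that consists of $x_i$ and a new variable. The functional sets the new variables to zero. Then $s_1=n$ and $\rho^*\ge c_1$. In both parts the bound on $\ts f$ is immediate.
\end{proof}

The exponent in (a) is attained.

\begin{proposition}\label{upper}
Let $\K$ be the unit ball and let $f$ have no terms of degree three. For every integer $q\ge3$ and $d\ge4\max(r,q)$,
\[
\rho^*-\rho_d\le C\ts f\,d^{-1+1/q},
\]
where $C$ now depends on $r$ and $q$.
\end{proposition}
\begin{proof}
Rosenthal's inequality gives $\E|Y-x^2|^e\le C((x^2/N)^{e/2}+x^2N^{1-e})$ for $2\le e\le2q$. In the minimum in \eqref{est}, use the first term if $Nx^2\le1$ and the second otherwise. Bound the indicator by Markov's inequality for a suitable even moment of $\bar\varepsilon_i-x$. This gives $\phi_e(x)\le Cx^2N^{1-e}$ for $2\le e\le q$. As in Lemma~\ref{small}, with $\xi=\x-\bc$,
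\begin{equation}\label{high}
\E\sum_iL_\omega(\xi_i^{2e})\le Cd^{1-e}\qquad(2\le e\le q).
\end{equation}
Since $a_i^q\le L_\omega(\xi_i^{2q})$, the number $a^*=\max_ia_i$ satisfies $\E a^*\le Cd^{-1+1/q}$.

Expand $f-T_\bc f$ in $\bc$ and $\xi$. Each term has at least four factors $\xi_i$, or it has exactly three and at least one factor $c_i$. Use Cauchy--Schwarz, the relations $4-\xi_i^2\in\Q_1(g)$, and the fact that $u^6+v^6+w^6-3u^2v^2w^2$ is an SOS. Since $\|\bc\|^2\le2$, we obtain
\[
|L_\omega(f-T_\bc f)|\le C\ts f\Big(\sum_iL_\omega(\xi_i^4)+\Big(\sum_iL_\omega(\xi_i^6)\Big)^{1/2}\Big).
\]
By \eqref{high}, the mean of the right side is at most $C\ts f/d$.

Draw $\z\in\K$ by Lemma~\ref{round}, with the mean and covariance of $L_\omega$. Then $\E[T_\bc f(\z)\mid\omega]=L_\omega(T_\bc f)$. Put $t_{i,e}=\E[|z_i-c_i|^e\mid\omega]$. The same expansion gives
\[
\big|\E[(f-T_\bc f)(\z)\mid\omega]\big|\le C\ts f\Big(\sum_it_{i,4}+\Big(\sum_it_{i,3}^2\Big)^{1/2}\Big)\le C\ts f\,a^* .
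\]
The last step uses $t_{i,e}\le C(\tau^{1-e/2}V_{ii}^{e/2}+a_i^{e/2})$, together with $V_{ii}\le a^*$ and $\sum_ia_i\le8$. Taking expectations finishes the proof.
\end{proof}

\section{Discussion and conclusions}\label{sec:end}
The two kinds of sparsity play different roles. Correlative sparsity makes the size of a relaxation linear in the number of cliques. On cliques of bounded radius, term sparsity makes the required orders independent of the clique sizes, and the partial moments already determine a near-optimal point.

The bound on the radius is essential. For Max-Cut the radius is $\sqrt{|I_l|}$, and after scaling our estimates become useful only at orders polynomial in $|I_l|$. Some growth is unavoidable for such Boolean problems, by the lower bounds used in Proposition~\ref{lower}. Our results concern orders, not block sizes: the SDPs still have size $|I_l|^{O(d)}$. The constants are also too large to account for the accuracy observed at $d=2$.

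Three questions remain open.

1) With cubic terms, or with partial moments only, we have shown that the optimal dimension-free exponent lies in $[1/2,1]$. What is its value?

2) The example in Proposition~\ref{lower}(b) has a clique with many neighbors. Is the rate still dimension-free if each clique has few neighbors but shares many variables with them?

3) Does Theorem~\ref{many} hold for arbitrary chordal extensions, at a sparse order independent of $n$?

\end{document}
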